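# Hidden modes in Fermionic Born Machines: Near-exact classical sampling of Haar-random circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Fermionic Born Machines are quantum generative models that are trained classically and sampled on a quantum device. Their sampling hardness is derived from Fermion Sampling, in which every mode is measured, whereas the proposed model leaves a quarter of its $d$ modes unmeasured. In this work, we determine how many modes can be hidden before the average-case hardness is lost. For Haar-random fermionic linear optical circuits with a constant fraction of hidden modes, and any fixed product of even constant-size input states, we give a classical sampler with expected cost $\mathcal O(d^3)$ and mean total variation error $\mathcal O(\exp(-d^{1/22}))$. For the Fermion Sampling input, the error is smaller than every inverse polynomial as soon as $\omega(\log d)$ modes are hidden. This is optimal under the assumptions of Fermion Sampling: with $\mathcal O(\log d)$ hidden modes, no polynomial-time classical sampler reaches such accuracy. The results concern Haar-random circuits, and specially chosen circuits can remain hard.

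## 1 Introduction

A quantum generative model can be trained classically if its loss depends only on efficiently computable expectation values. The quantum device is then used only to draw samples, so the value of the model depends on this last step being classically hard.

Bakó, Kolarovszki and Zimborás [1] realized this idea in *Fermionic Born Machines* (FBMs), which apply a fermionic linear optical (FLO) transformation to a product of four-mode magic states. When all modes are measured, FBMs include Fermion Sampling, which is hard for Haar-random circuits under complexity-theoretic assumptions [2]. Such a model, however, only generates strings of even parity. Ref. [1] removes this restriction by discarding one mode in every four, and presents the choice as a compromise between hardness and expressivity.

This raises the question of how many modes can be discarded before the hardness guarantee fails. In this work, we prove the following for Haar-random FLO circuits on $d$ modes:

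- With the readout of Ref. [1] and any fixed input angles, the output is on average within $\mathcal O(d^{-1/2})$ of that of a Gaussian state in total variation distance (TVD). This rate is attained for the Fermion Sampling input.
- The non-Gaussian remainder can be sampled as well. An algorithm of expected cubic cost has mean error $\mathcal O(\exp(-d^{1/22}))$, so polynomially many samples cannot distinguish it from the quantum device.
- For the Fermion Sampling input, polynomial-time sampling with negligible error is possible with $\omega(\log d)$ hidden modes. Under the assumptions of Ref. [2], it is impossible with $\mathcal O(\log d)$ hidden modes.

Here *negligible* means smaller than every inverse polynomial in $d$.

Section 2 reviews the model and related work. Section 3 states the results and proves the lower bound, and Section 4 concludes. The sampler and its analysis are given in Appendices A–C.

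## 2 Background

### 2.1 Fermionic Born Machines with hidden modes

Consider $d=bN$ modes, grouped into $N$ registers of $b$ modes, with Majorana operators $m_1,\dots,m_{2d}$. The input is $\rho=\rho_1\otimes\cdots\otimes\rho_N$, where each $\rho_j$ is *even*, meaning that it commutes with the parity operator. The covariance matrix $\Sigma$ is antisymmetric, with $\Sigma_{uv}=-i\operatorname{Tr}[\rho\, m_um_v]$ for $u\ne v$, and its operator norm is at most $1$. A matrix $O\in\mathrm{SO}(2d)$ specifies an FLO unitary through $U_O^\dagger m_uU_O=\sum_vO_{uv}m_v$.

**Definition 1 (Hidden-mode readout).** Fix a set of $h$ hidden modes, where $1\le h<d$, and let $n=d-h$. We denote by $q_O$ the distribution of the occupation numbers of the other $n$ modes in the state $U_O\rho U_O^\dagger$. We denote by $g_O$ the distribution obtained when $\rho$ is replaced by the Gaussian state with covariance matrix $\Sigma$.

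The distribution $g_O$ can be sampled with $\mathcal O(d^3)$ arithmetic operations [3]. The model used in Ref. [1] has $b=4$, $h=d/4$ and register states

$$|\alpha_j\rangle=\cos\alpha_j|0000\rangle+\sin\alpha_j|1111\rangle,$$

for which $\|\Sigma\|=\max_j|\cos2\alpha_j|$. We call it the *standard FBM*.

### 2.2 Fermion Sampling

Setting all $\alpha_j=\pi/4$ gives the input of Fermion Sampling up to an FLO transformation, which a Haar-random circuit absorbs. For this input, let $p(O)$ be the probability that all $d$ output modes are empty.

**Conjecture 1.** It is #P-hard to estimate $p(O)$ to additive error $2^{-d}/d$ with success probability at least $1-1/d$ over Haar-random $O$.

Oszmaniec et al. [2] conjecture that estimating $p(O)$ to constant relative error on a certain constant fraction of circuits is #P-hard. By their anticoncentration theorem, an estimator as above would solve that problem, so Conjecture 1 follows from theirs. It is needed only for our lower bound.

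### 2.3 Related work

Simulators based on Gaussian decompositions have cost exponential in the number of magic registers [4]. Correlators and marginal probabilities can be estimated efficiently to inverse-polynomial additive error [5, 6]. This does not yield a sampler, because the relevant probabilities are exponentially small.

Truncating an expansion and bounding the remainder in mean square is the standard approach to noisy sampling problems [7–9]. For noisy random circuits it gives a running time polynomial in the system size and the inverse error [9]. The closest work is that of Angrisani and Mhiri [10], who simulate boson and fermion sampling under thermal loss on every mode. For magic inputs and Haar-random passive circuits, they use a low-degree approximation whose error decays geometrically in the degree.

In our setting, the measured modes are noiseless and the discarded fraction may tend to zero. Moreover, a fixed polynomial running time gives a stretched-exponentially small error. We are not aware of an earlier efficient sampler with negligible error for these distributions. On the hardness side, the analogous result is that Boson Sampling tolerates a constant number of lost photons [11].

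Expanding around the Gaussian state with the same covariance matrix is the idea behind the training algorithm of Ref. [1]. Our second-moment formula is a standard FLO average [12]. Sampling Feynman diagrams [13] and accepting proposals with an unbiased noisy weight [14] are established Monte Carlo methods. The additional step here is to sum a constant fraction of the vertices of each diagram exactly, which keeps the weight bounded up to polynomially high order.

## 3 Sampling with hidden modes

In this section, we state the upper bound, prove the matching lower bound and discuss their scope. The input state is always fixed independently of $O$.

### 3.1 Classical sampling

**Theorem 1 (Near-exact sampling).** Fix $b\ge2$ and $0<\gamma\le1/2$. Let $\rho$ be a product of even $b$-mode states, and assume that

$$\text{(a) } h\ge\gamma d\qquad\text{or}\qquad\text{(b) } \|\Sigma\|\le1-\gamma .$$

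There is a classical algorithm that, for every $O$, draws a sample from a distribution $s_O$ using an expected $\mathcal O(d^3)$ arithmetic operations. For Haar-random $O$ and all sufficiently large $d$,

$$\mathbb E\,\mathrm{TVD}(s_O,q_O)\le e^{-d^{1/22}}+Cd\,e^{-ch}.$$

The constants $C,c>0$ and the threshold on $d$ depend only on $b$ and $\gamma$.

The standard FBM satisfies (a) for all angles, and the Fermion Sampling input satisfies (b) for all $h$. The proof is given in Appendix C.

The algorithm draws a proposal from $g_O$ and corrects it by rejection sampling. The correction cannot be omitted.

**Proposition 1 (Distance from the Gaussian model).** For the standard FBM with any fixed angles and Haar-random $O$, we have $\mathbb E\,\mathrm{TVD}(q_O,g_O)=\mathcal O(d^{-1/2})$. If all $\alpha_j=\pi/4$, this distance is $\Theta(d^{-1/2})$.

The ratio $q_O(x)/g_O(x)$ is a sum of Feynman diagrams whose vertices are the higher cumulants of the registers. Enumerating the positions of $k$ vertices takes about $d^k$ steps, so direct evaluation in polynomial time is limited to constant order. We instead draw a single diagram and choose a set of mutually non-adjacent vertices. We place the other vertices at random and sum exactly over the positions of the chosen ones. These sums factorize, and each exhibits square-root cancellation. The gain outweighs the factorial number of diagrams up to order $d^{\Omega(1)}$.

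### 3.2 Hardness with logarithmically many hidden modes

Here a polynomial-time sampler is a randomized Turing machine that reads polynomially many bits of $O$.

**Theorem 2 (Lower bound).** Let all $\alpha_j=\pi/4$ and $h=\mathcal O(\log d)$. Suppose that a polynomial-time sampler satisfies, for Haar-random $O$ and all large $d$,

$$\mathbb E\,\mathrm{TVD}(s_O,q_O)\le\varepsilon_0:=\frac{4^{-h}}{6d^2}.$$

Then the estimation problem of Conjecture 1 is solvable in randomized polynomial time with an NP oracle. If the conjecture holds, the polynomial hierarchy collapses.

*Proof.* We first use parity to recover $p(O)$ from marginals. Fix a set $B$ of $2h$ modes. Let $P(z)$ be the probability, when all modes are measured, of finding $z$ on $B$ and no particle elsewhere. For $A\subseteq B$, put

$$\widehat P(A)=\sum_z(-1)^{\sum_{j\in A}z_j}P(z).$$

Then $p(O)=4^{-h}\sum_A\widehat P(A)$. Only even strings $z$ occur, so $\widehat P(A)=\widehat P(B\setminus A)$, and it suffices to consider $|A|\le h$.

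For such $A$, choose $H\subseteq B\setminus A$ with $|H|=h$. Then $\widehat P(A)$ is a signed sum of $2^h$ probabilities of events that specify every mode outside $H$. Hence $p(O)$ is a linear combination of at most $8^h$ such probabilities, and the absolute values of the coefficients sum to at most $2^h$.

For each event, draw $x\in\{0,1\}^n$ uniformly. Choose a signed permutation matrix $Q$ that moves $H$ to the hidden set and turns the event into the outcome $x$. Reflecting one hidden Majorana coordinate if necessary, we may assume $\det Q=1$. The event has probability $q_{QO}(x)$, and $QO$ is Haar-random and independent of $x$. Therefore

$$\mathbb E|s_{QO}(x)-q_{QO}(x)|\le2\varepsilon_02^{-n},\qquad \mathbb E\,s_{QO}(x)=2^{-n}.$$

Stockmeyer's algorithm [15] uses an NP oracle to estimate $s_{QO}(x)$ to relative error $\varepsilon_0=1/\mathrm{poly}(d)$ in polynomial time. We amplify it so that all calls succeed with probability at least $1-1/(2d)$. When they do, the error in $p(O)$ is bounded by a random variable of mean at most

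$$2^h\cdot3\varepsilon_02^{-n}=\frac{2^{-d}}{2d^2}.$$

Markov's inequality proves the first claim. The second follows from Toda's theorem. ∎

**Corollary 1 (Threshold).** For the Fermion Sampling input and Haar-random $O$, a polynomial-time classical sampler with negligible mean TVD exists if $h=\omega(\log d)$. If Conjecture 1 holds and the polynomial hierarchy does not collapse, none exists for $h=\mathcal O(\log d)$.

*Proof.* Combine Theorem 2 with case (b) of Theorem 1, implemented in finite precision as in Appendix C.3. ∎

### 3.3 Scope

The average over circuits cannot be removed from Theorem 1. In the standard FBM, a circuit can route $\lfloor3N/4\rfloor$ complete registers to measured modes and run Fermion Sampling on them. The worst-case hardness observed in Ref. [1] therefore survives.

However, Markov's inequality shows that the sampler has error at most $e^{-d^{1/22}/2}$ on all but a fraction $2e^{-d^{1/22}/2}$ of the circuits of the standard FBM. To obtain a sampling advantage for a given input, training has to reach this exceptional set. We do not claim that it fails to do so. Our results also do not cover circuits made of a few layers of uniformly random Givens angles, which need not be close to Haar-distributed. The bounds are asymptotic, and we have not optimized their constants.

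## 4 Conclusion and outlook

We have shown that the average-case hardness of Fermion Sampling at negligible error extends to $\mathcal O(\log d)$ hidden modes and no further. The standard FBM lies far beyond this threshold, and its Haar-typical instances can be sampled almost exactly at the asymptotic cost of a Gaussian model. A single hidden mode already removes the parity constraint, and by Theorem 2 it retains the hardness guarantee.

Two questions remain. The first is whether the sampler stays accurate along realistic training trajectories. The second is whether Haar-typical standard FBMs can be sampled exactly in expected polynomial time.

## Appendix A: Output probabilities as Wick averages

Throughout the appendices, the hypotheses of Theorem 1 hold and $d$ is sufficiently large. The constants $C,c>0$ depend only on $b,\gamma$ and may change from line to line.

### A.1 Moments and cumulants

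We use the Grassmann formalism of Ref. [16]. Let $\psi_1,\dots,\psi_{2d}$ be anticommuting variables. For $T=\{t_1<\dots<t_{2\ell}\}$, put

$$\psi_T=\psi_{t_1}\cdots\psi_{t_{2\ell}},\qquad m_T=(-i)^\ell m_{t_1}\cdots m_{t_{2\ell}}.$$

For an even polynomial $f=\sum_Tf_T\psi_T$, let $f_{[\ell]}$ be its part of degree $2\ell$, and let $\|f\|^2=\sum_T|f_T|^2$. The *weight enumerator* $W_f(t)=\sum_\ell\|f_{[\ell]}\|^2t^\ell$ is multiplicative over polynomials in disjoint sets of variables.

The moment polynomial $\chi=\sum_T\operatorname{Tr}[\rho\,m_T]\psi_T$ is the product of the moment polynomials $\chi_j$ of the registers. Taking logarithms register by register gives

$$\chi=e^{\widehat\Sigma}e^{\kappa},\qquad \widehat\Sigma=\sum_{u<v}\Sigma_{uv}\psi_u\psi_v,\qquad \kappa=\sum_{r=2}^b\sum_{\mathbf a\in\mathcal A_r}\kappa(\mathbf a)\,\psi_{a_1}\cdots\psi_{a_{2r}}.$$

Here $\mathcal A_r$ is the set of $2r$-tuples of indices lying in a single register, so $|\mathcal A_r|\le Cd$. The cumulants $\kappa(\mathbf a)$ are real, totally antisymmetric and bounded by $C$. By Wick's theorem, $e^{\widehat\Sigma}=\sum_T\operatorname{pf}(\Sigma_T)\psi_T$ is the moment polynomial of the Gaussian state.

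### A.2 Probabilities and their ratios

For an antisymmetric matrix $K$, define a linear functional by $\langle\psi_T\rangle_K=\operatorname{pf}(K_T)$. Let $J_x$ be the antisymmetric matrix whose only nonzero entries above the diagonal are $(J_x)_{2j-1,2j}=(-1)^{x_j}$, one for each measured mode $j$. Put $J=O^TJ_xO$.

Expand the projector onto $x$ into $Z$-strings, and use $U_O^\dagger m_AU_O=\sum_T\det(O_{A,T})m_T$. The minor summation formula $\operatorname{pf}(J_T)=\sum_A\operatorname{pf}((J_x)_A)\det(O_{A,T})$ then gives

$$2^nq_O(x)=\langle\chi\rangle_J,\qquad F:=2^ng_O(x)=\langle e^{\widehat\Sigma}\rangle_J. \tag{1}$$

The standard identity $\big(\sum_T\operatorname{pf}A_T\operatorname{pf}B_T\big)^2=\det(1-AB)$ shows that $F^2=\det(1-J\Sigma)$. If $F>0$, the matrix $K=(1-J\Sigma)^{-1}J$ is antisymmetric, and

$$\langle e^{\widehat\Sigma}f\rangle_J=F\,\langle f\rangle_K \tag{2}$$

for every even $f$. To see this, take $f=e^{\widehat\Delta}$ with $\Delta$ antisymmetric. The two sides are polynomials in $\Delta$ that equal $F$ at $\Delta=0$. Their squares agree, because $1-J(\Sigma+\Delta)=(1-J\Sigma)(1-K\Delta)$. They are therefore equal, and such $f$ span the even polynomials.

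### A.3 Haar averages

Reflecting a hidden coordinate leaves $J_x$ unchanged. Hence, for Haar-random $O$, the law of $J$ is invariant under conjugation by the full group $\mathrm O(2d)$ and does not depend on $x$. All averages below are taken at a fixed $x$.

Invariance under sign changes makes the variables $\operatorname{pf}(J_T)$ mutually orthogonal. Invariance under permutations makes their second moments depend only on $|T|$. Finally, $\det(1+tJ)=(1+t^2)^n$ gives $\sum_{|T|=2\ell}\operatorname{pf}(J_T)^2=\binom n\ell$. Consequently, $\mathbb E\langle f\rangle_J=f_\emptyset$ and

$$\|f\|_*^2:=\mathbb E|\langle f\rangle_J|^2=\sum_{\ell=0}^n\omega_\ell\|f_{[\ell]}\|^2,\qquad \omega_\ell=\frac{\binom n\ell}{\binom{2d}{2\ell}}\le\frac{\binom n\ell}{\binom d\ell^2}. \tag{3}$$

## Appendix B: Truncating the non-Gaussian corrections

### B.1 Bounds at fixed degree

**Lemma 1.** For $0\le\ell\le n$, we have $\omega_\ell\|\chi_{[\ell]}\|^2\le(d+1)e^{-h\ell/d}$. In particular, $\|\chi\|_*\le d+1$.

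*Proof.* Take two copies of register $j$, with mutually anticommuting Majorana operators $m_u,m'_u$. For $t\ge0$, the operator $\prod_{u=1}^{2b}(1+\sqrt t\,m_um_u')$ is $(1+t)^b$ times a unitary. For even $|T|$ we have $\prod_{u\in T}m_um'_u=m_Tm'_T$, while odd sets contribute nothing in the state $\rho_j\otimes\rho_j$. The expectation value of the operator is therefore $W_{\chi_j}(t)$. It follows that $W_\chi(t)\le(1+t)^d$.

The case $\ell=0$ is trivial. For $\ell\ge1$, the choice $t=\ell/(d-\ell)$ gives

$$\|\chi_{[\ell]}\|^2\le t^{-\ell}(1+t)^d\le(d+1)\binom d\ell .$$

The claim follows from (3) and $\binom n\ell/\binom d\ell=\binom{d-\ell}h/\binom dh\le(1-\ell/d)^h$. ∎

**Lemma 2.** If $f$ is homogeneous of degree $2r$, then for every $\ell$,

$$\omega_\ell\,\|(e^{\widehat\Sigma}f)_{[\ell]}\|^2\le(Cr/d)^r\,e^{-\gamma\ell/2}\,\|f\|^2,$$

with the convention $0^0=1$. In particular, $\mathbb EF^2\le C$.

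*Proof.* We may assume $r\le\ell\le n$. Set $\beta=1$ in case (a) and $\beta=1-\gamma$ in case (b). Then $\|\Sigma\|^2\le\beta$, $\beta\ge1/2$ and $\beta n/d\le1-\gamma$.

The norm $\|(e^{\widehat\Sigma})_{[k]}\|^2$ is the sum of the principal minors of $\Sigma$ of order $2k$, so it is at most $\beta^k\binom dk$. By the Cauchy–Schwarz inequality,

$$\|(e^{\widehat\Sigma}f)_{[\ell]}\|^2\le\binom{2\ell}{2r}\beta^{\ell-r}\binom d{\ell-r}\|f\|^2 .$$

Next, $(\ell-i)(d-\ell+r-i)\ge(r-i)(d-i)$ for $0\le i<r$. Multiplying these inequalities gives $\binom\ell r\binom{d-\ell+r}r\ge\binom dr$, and hence

$$\frac{\binom d{\ell-r}}{\binom d\ell}=\frac{\binom\ell r}{\binom{d-\ell+r}r}\le\frac{\binom\ell r^2}{\binom dr}\le\binom{2\ell}{2r}\Big(\frac rd\Big)^r .$$

Since $\omega_\ell\le(n/d)^\ell/\binom d\ell$, the quantity in the lemma is at most

$$\binom{2\ell}{2r}^2(2r/d)^re^{-\gamma\ell}\|f\|^2.$$

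Finally, use $\binom{2\ell}{2r}\le y^{-2r}e^{2\ell y}$ with $y=\gamma/8$. ∎

### B.2 The truncation error

Write $\tau_r=(e^\kappa)_{[r]}$, so that $\tau_0=1$, $\tau_1=0$ and $\tau_2=\kappa_{[2]}$. Let $\tau_{\le D}=\sum_{r\le D}\tau_r$.

**Lemma 3.** For integers $1\le D\le\sqrt d$,

$$\|\chi-e^{\widehat\Sigma}\tau_{\le D}\|_*\le(CD/d)^{(D+1)/4}+Cd\,e^{-ch}.$$

*Proof.* The polynomial $e^\kappa$ is a product over registers, and no factor has a quadratic term. Thus $W_{e^\kappa}(t)\le(1+Ct^2)^N$ for $0\le t\le1$. Taking $t=\sqrt{r/d}$ gives $\|\tau_r\|^2\le(Cd/r)^{r/2}$. By Lemma 2, there is a constant $C_0\ge1$ with

$$\omega_\ell\|(e^{\widehat\Sigma}\tau_r)_{[\ell]}\|^2\le(C_0r/d)^{r/2}e^{-\gamma\ell/2}. \tag{4}$$

Let $r_0=\lfloor d/(16eC_0)\rfloor$. For $1\le r\le r_0$, the sequence $(C_0r/d)^{r/4}$ decreases by a factor of at least $2$ at each step. Summing (4) over $\ell$ and applying the triangle inequality, we obtain

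$$\|e^{\widehat\Sigma}(\tau_{\le r_0}-\tau_{\le D})\|_*\le(CD/d)^{(D+1)/4}.$$

The remaining difference $\chi-e^{\widehat\Sigma}\tau_{\le r_0}$ has components only at $\ell>r_0$. On these components, Lemma 1 bounds the seminorm of $\chi$ by $(d+1)e^{-ch}$, and (4) bounds that of $e^{\widehat\Sigma}\tau_{\le r_0}$ by $Ce^{-cd}$. Since $h<d$, the lemma follows. ∎

### B.3 Proof of Proposition 1

Here and in Appendix C, we use two standard properties of the Haar measure on $\mathrm{SO}(2d)$, both with respect to the Frobenius norm [17]:

- Every $1$-Lipschitz function $\phi$ satisfies $\Pr[|\phi-\mathbb E\phi|>t]\le2e^{-cdt^2}$.
- Every smooth function $\phi$ satisfies the Poincaré inequality $\operatorname{Var}\phi\le(C/d)\,\mathbb E|\nabla\phi|^2$.

By (1), we have $2\,\mathbb E\,\mathrm{TVD}(q_O,g_O)=\mathbb E|\langle\chi-e^{\widehat\Sigma}\rangle_J|$. Lemma 3 with $D=1$ gives the upper bound.

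If all $\alpha_j=\pi/4$, then $\Sigma=0$. Put $X=\langle\kappa_{[2]}\rangle_J$. By Lemma 3 with $D=2$, it suffices to show that $\mathbb E|X|\ge c/\sqrt d$. Each register has $\langle Z_1Z_2\rangle=1$, so $\|\kappa_{[2]}\|^2=\Theta(d)$, and (3) gives $\mathbb EX^2=\Theta(1/d)$.

Let $G=\sum J_{uv}^2$, where the sum runs over pairs of indices in a common register. Then $|\nabla X|^2\le CG$. Column $v$ of $J$ has length at most $1$ and is rotationally invariant in the other $2d-1$ coordinates. Hence $\mathbb EJ_{uv}^4\le C/d^2$ and $\mathbb EG^2\le C$. The Poincaré inequality for $X^2$, followed by the Cauchy–Schwarz inequality, yields

$$\mathbb EX^4\le(\mathbb EX^2)^2+(C/d)\sqrt{\mathbb EX^4}.$$

Thus $\mathbb EX^4\le C/d^2$, and Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge c/\sqrt d$. ∎

## Appendix C: The sampling algorithm

From now on, $D=\lfloor d^{1/21}\rfloor$ and $\mu=d^{-10/21}$.

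### C.1 Cancellation at a single vertex

Summing a quartic vertex over its position, with $0$, $2$ or $4$ external legs, gives

$$S_0=\sum_{\mathbf a\in\mathcal A_2}\kappa(\mathbf a)K_{a_1a_2}K_{a_3a_4},\qquad S_1(v_1,v_2)=\sum_{\mathbf a\in\mathcal A_2}\kappa(\mathbf a)K_{a_1v_1}K_{a_2v_2}K_{a_3a_4},$$

$$S_2(v_1,\dots,v_4)=\sum_{\mathbf a\in\mathcal A_2}\kappa(\mathbf a)\prod_{i=1}^4K_{a_iv_i}.$$

**Definition 2 (Flatness).** The matrix $J$ is *flat* if $F>0$, all entries of $K=(1-J\Sigma)^{-1}J$ have modulus at most $\mu$, and

$$|S_s(\mathbf v)|\le\mu^{2+s}\sqrt d\,\log d$$

for $s=0,1,2$ and all index tuples $\mathbf v$.

**Lemma 4.** The matrix $J$ is flat with probability at least $1-\exp(-cd^{1/21})$.

*Proof.* **Step 1: invertibility.** Let $\mathcal G$ be the event that the least singular value of $1-J\Sigma$ is at least $\eta$. We show that $\Pr\mathcal G\ge1-e^{-d}$ for a suitable constant $\eta>0$. In case (b), this always holds with $\eta=\gamma$.

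In case (a), fix a unit vector $\xi$ and $0<\epsilon<1/2$. Suppose that $|\xi-J\Sigma\xi|\le\epsilon$. Then $\Sigma\xi\ne0$, and $\zeta=\Sigma\xi/|\Sigma\xi|$ is a fixed unit vector orthogonal to $\xi$. Moreover, $|J\zeta|\ge1-\epsilon$, and the angle between $J\zeta$ and $\xi$ is at most $\arcsin\epsilon$.

By invariance, the direction of $J\zeta$ is uniform in $\zeta^\perp$ and independent of its length. The angle condition therefore has probability at most $\epsilon^{2d-2}$. The quantity $1-|J\zeta|^2$ is the squared projection of $\zeta$ onto a random $2h$-dimensional subspace. It has the $\mathrm{Beta}(h,n)$ distribution, so it is at most $2\epsilon$ with probability at most $\binom{d-1}h(2\epsilon)^h$.

Now take an $\epsilon/4$-net of the unit sphere with at most $(12/\epsilon)^{2d}$ points. Since $\|1-J\Sigma\|\le2$, a singular value below $\epsilon/2$ forces the above event at some net point. This has probability at most $C^d\epsilon^{h-2}$. As $h\ge\gamma d$, this is below $e^{-d}$ for a small constant $\epsilon$, and we set $\eta=\epsilon/2$.

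For $O,O'\in\mathcal G$, the identity $K-K'=(1-J\Sigma)^{-1}(J-J')(1-\Sigma J')^{-1}$ gives

$$\|K-K'\|_F\le2\eta^{-2}\|O-O'\|_F. \tag{5}$$

**Step 2: bounds with constant probability.** Since $\mathbb EF=1$ and $\mathbb EF^2\le C$, the Paley–Zygmund inequality gives $\Pr[F\ge1/2]\ge p_0$ for a constant $p_0>0$. Consider at most eight homogeneous polynomials $f$, each of degree $2r\le8$. By (2), Lemma 2 and Chebyshev's inequality, the bounds

$$|\langle f\rangle_K|\le Cd^{-r/2}\|f\| \tag{6}$$

hold simultaneously with probability at least $3p_0/4$.

Such bounds can be amplified. Let $\mathcal E\subseteq\mathcal G$ have probability at least $p_0/2$. The distance from $O$ to $\mathcal E$ is $1$-Lipschitz and vanishes on $\mathcal E$, so by concentration its mean is at most $C/\sqrt d$. It therefore exceeds $\eta^2\mu/4$ with probability at most $e^{-cd\mu^2}$. By (5), outside an event of this probability,

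$$\text{every }O\in\mathcal G\text{ has some }O'\in\mathcal E\text{ with }\|K-K'\|_F\le\mu/2. \tag{7}$$

**Step 3: entries.** For $f=\psi_u\psi_v$, the bound (6) reads $|K_{uv}|\le C/\sqrt d\le\mu/2$. Apply (7) and take a union bound over $u,v$. This shows that $\mathcal G'=\mathcal G\cap\{\max_{u,v}|K_{uv}|\le\mu\}$ has probability at least $1-e^{-cd\mu^2}$.

**Step 4: vertex sums.** Fix $s$ and $\mathbf v$. Apply (6) to the products of $\kappa_{[2]}$ with the variables indexed by the even subtuples of $\mathbf v$. Each product has norm at most $C\sqrt d$. By Wick's rule and the antisymmetry of $\kappa$,

$$\langle\kappa_{[2]}\rangle_K=3S_0,\qquad\langle\kappa_{[2]}\psi_{v_1}\psi_{v_2}\rangle_K=3S_0K_{v_1v_2}-12S_1(v_1,v_2).$$

Likewise, $\langle\kappa_{[2]}\psi_{v_1}\cdots\psi_{v_4}\rangle_K$ equals $24S_2(\mathbf v)$ plus a bounded number of terms of the forms $\pm K_{v_iv_j}S_1(v_k,v_l)$ and $\pm K_{v_iv_j}K_{v_kv_l}S_0$. Solving these relations in order shows that $|S_s(\mathbf v)|\le C\sqrt d\,\mu^{2+s}$ on a set $\mathcal E\subseteq\mathcal G'$ of probability at least $p_0/2$.

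The sum $S_s(\mathbf v)$ involves $\mathcal O(d)$ entries of $K$. An entry $K_{uv}$ occurs only in terms where the register of $\mathbf a$ contains $u$ or $v$, hence in $\mathcal O(1)$ terms. On the convex set $\{\max_{u,v}|K_{uv}|\le\mu\}$, the gradient of $S_s(\mathbf v)$ therefore has norm at most $C\sqrt d\,\mu^{1+s}$.

By (7), the bound $|S_s(\mathbf v)|\le C\sqrt d\,\mu^{2+s}$ thus holds, with a larger constant, on all of $\mathcal G'$ apart from an event of probability $e^{-cd\mu^2}$. A union bound over the $\mathcal O(d^4)$ tuples completes the proof, since $d\mu^2=d^{1/21}$. ∎

### C.2 A bounded unbiased estimator

Expanding the exponential and applying Wick's rule gives

$$\langle\tau_{\le D}\rangle_K=1+\sum_{k\ge1}\frac1{k!}\sum_{\substack{r_1,\dots,r_k\in\{2,\dots,b\}\\R:=r_1+\dots+r_k\le D}}\ \sum_\pi\ \sum_{\mathbf a_1,\dots,\mathbf a_k}V(\pi;\mathbf a_1,\dots,\mathbf a_k). \tag{8}$$

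Here vertex $\nu$ has $2r_\nu$ legs, labelled by the entries of $\mathbf a_\nu\in\mathcal A_{r_\nu}$, and $\pi$ runs over the perfect matchings of all $2R$ legs. If $(u_1,\dots,u_{2R})$ is the concatenation of the tuples, then

$$V(\pi;\mathbf a_1,\dots,\mathbf a_k)=\operatorname{sgn}(\pi)\prod_{\nu=1}^k\kappa(\mathbf a_\nu)\prod_{\{i<j\}\in\pi}K_{u_iu_j}.$$

**Algorithm 1: Sampling an FBM with hidden modes.** Repeat the following steps until a string is returned.

1. Draw $x$ from $g_O$, and compute $J$ and $K$.
2. Draw $k\ge1$ with probability $2^{-k}$, and draw $r_1,\dots,r_k$ uniformly from $\{2,\dots,b\}$. If $R>D$, set $Y=0$ and go to step 6.
3. Draw a uniformly random perfect matching $\pi$ of the $2R$ legs.
4. Among the vertices with $r_\nu=2$, greedily choose a maximal set $I$ in which no two distinct vertices are joined by $\pi$. For each $\nu\notin I$, draw $\mathbf a_\nu$ uniformly from $\mathcal A_{r_\nu}$.
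5. Compute
$$Y=\frac{2^k(b-1)^k(2R-1)!!}{k!}\prod_{\nu\notin I}|\mathcal A_{r_\nu}|\sum_{(\mathbf a_\nu)_{\nu\in I}}V(\pi;\mathbf a_1,\dots,\mathbf a_k).$$
6. Let $\overline Y$ be the point of $[-1/2,1/2]$ nearest to $Y$. Return $x$ with probability $(1+\overline Y)/2$.

**Lemma 5.** For fixed $O$ and $x$ with $F>0$, the mean of $1+Y$ is $\langle\tau_{\le D}\rangle_K$, and step 5 costs $\mathcal O(Dd)$ operations. If $J$ is flat, then $|Y|\le1/2$ for every outcome of steps 2–4.

*Proof.* The prefactor in step 5 is $1/k!$ divided by the probability of the random choices, so the mean is given by (8).

No factor of $V$ involves two distinct vertices of $I$. The sum in step 5 therefore factorizes into $|I|$ sums of $\mathcal O(d)$ terms each, which gives the cost. By antisymmetry, each of these sums equals some $S_s(\mathbf v)$ up to sign.

Suppose that $J$ is flat. Each of the $R$ edges contributes one factor $\mu$, either directly or through one of the sums $S_s$. Hence

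$$|Y|\le C^k\,\frac{(2R\mu)^R}{k!}\,d^k\Big(\frac{\log d}{\sqrt d}\Big)^{|I|}.$$

Let $k'$ be the number of vertices with $r_\nu\ge3$, so that $R\ge2k+k'$. A quartic vertex has at most four neighbours, so $|I|\ge(k-k')/5$. We also have $2R\mu\le2D\mu\le d^{-1/10}$. Finally, $R\le\min(D,bk)$ implies $R^{2k}/k!\le(ebD)^k$. Combining these bounds gives

$$|Y|\le(CDd\mu^2)^k\,d^{-k'/10}\,(d^{-1/10}\log d)^{k-k'}\le\big(Cd^{-1/210}\log d\big)^k\le\tfrac12 .\qquad∎$$

### C.3 Proof of Theorem 1

Each round has expected cost $\mathcal O(d^3)$ and returns a string with probability at least $1/4$. This proves the running time for every $O$.

The output distribution $s_O$ is proportional to $\tilde q(x)=g_O(x)\big(1+\mathbb E[\overline Y\mid O,x]\big)$. Normalizing changes $\tilde q$ by at most $\|\tilde q-q_O\|_1$ in the $\ell_1$ norm, so

$$\mathrm{TVD}(s_O,q_O)\le\|\tilde q-q_O\|_1 .$$

If $J$ is flat, Lemma 5 and (2) give $2^n\tilde q(x)=\langle e^{\widehat\Sigma}\tau_{\le D}\rangle_J$. In all cases, $0\le2^n\tilde q(x)\le3F/2$. Since the law of $J$ does not depend on $x$, the Cauchy–Schwarz inequality yields

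$$\mathbb E\|\tilde q-q_O\|_1\le\|\chi-e^{\widehat\Sigma}\tau_{\le D}\|_*+\Big(\tfrac32\sqrt{\mathbb EF^2}+\|\chi\|_*\Big)\sqrt{\Pr[J\text{ is not flat}]}.$$

By Lemmas 1–4, the right-hand side is at most

$$(CD/d)^{(D+1)/4}+Cd\,e^{-ch}+Cd\,e^{-cd^{1/21}}\le e^{-d^{1/22}}+Cd\,e^{-ch}.\qquad∎$$

**Finite precision.** For Corollary 1, stop the algorithm after $d$ rounds, which adds at most $(3/4)^d$ to the error. The Fermion Sampling input has $\Sigma=0$, so $g_O$ is uniform and $K=J$. Its cumulants are rational, and $Y$ is a polynomial in the entries of $O$ of degree at most $2D$, with coefficients of total modulus at most $2^{\mathrm{poly}(d)}$. Using polynomially many bits for $O$ and for the random choices therefore adds only an exponentially small error, and the algorithm runs in polynomial time on a Turing machine.
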